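# AN EXACT SOLUTION OF THE EXPONENTIAL TWO-ARMED BANDIT PROBLEM WITH BOTH ARMS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Two experiments $e_1$ and $e_2$ yield exponentially distributed observations. Both parameters are unknown, and they have independent gamma prior distributions with shapes $\alpha,\beta>1$. At each of $N$ stages one experiment is chosen and performed $m$ times, and the expected sum of the $mN$ observations is to be maximized. We solve the equations of dynamic programming explicitly for all $N$, all $m$ and all such priors. After scaling, the maximum expected reward is piecewise a finite sum of powers of one variable. The optimal strategy is given by $N(N+1)/2$ critical values, each of which is a root of a recursively constructed equation with at most $2mN$ terms.

For $m=1$ we give a recursion which expresses the critical values in radicals. It is valid throughout the problem if and only if two explicit inequalities hold, and for large $\alpha=\beta$ these allow $N$ up to about $2.59\alpha$. Some restriction is unavoidable, because there are integer shapes for which a critical value cannot be expressed in radicals. The solution of the problem with one arm known is recovered exactly for all sufficiently large finite $\beta$.

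*Key words:* Bandit problem. Dynamic programming. Batch sampling. Exponential distribution. Gamma distribution. Solution in radicals.

## 1. Introduction

Let $e_1$ and $e_2$ be experiments whose observations have the densities $ue^{-uy}$ and $ve^{-vy}$ on $y>0$. The parameters $u$ and $v$ are independent a priori, with densities proportional to $u^{\alpha-1}e^{-wu}$ and $v^{\beta-1}e^{-zv}$. We assume $w,z>0$ and $\alpha,\beta>1$, so that expected rewards are finite. Pulling arm $a_i$ produces $m$ observations from $e_i$, and their sum is the reward. One arm is pulled at each of $N$ stages, with the aim of maximizing the expected total reward. For instance, two unfamiliar brands of light bulb are sold in boxes of $m$, and we want the longest total life from $N$ boxes bought one after another.

Bandit problems have been solved explicitly mainly when some feature reduces them to a simpler problem. If one arm is known, the problem is one of optimal stopping, as in Bradt, Johnson and Karlin [3]. Hamada [9] solved this case of the present model by finding a piecewise formula for the value and an equation for each critical value, and that paper is our starting point. With geometric discounting and an infinite horizon, the theorem of Gittins and Jones [7] reduces independent arms to stopping problems. Priors concentrated on two points were treated by Feldman [6], Kelley [12] and Keener [11].

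None of these reductions applies to two independent unknown arms and a finite horizon. For Bernoulli arms, Berry [1] and Berry and Fristedt [2] give properties of the optimal strategy, and the strategy itself is computed by running through a finite state space; see the survey of Jacko [10]. For continuous observations the state space is infinite. Hamada [8] showed that the optimal strategy for two unknown uniform arms is described by a function, and derived properties of that function. Yu [15] proved monotonicity theorems for exponential families, and Lattimore [14] worked out a two-stage normal example. For two unknown exponential arms, Kolnogorov and Grunev [13] gave the recursive equations and a limiting partial differential equation. We know of no earlier explicit solution of these equations for a general horizon.

Theorem 2 gives such a solution for all $N,m,\alpha,\beta$. It is explicit in the same sense as Theorem 3 of [9]: no integral remains, and the critical values are found one at a time from scalar equations. The reason is that each critical value creates one break point in the difference between the values of the two arms. This break point travels backward in time along just two lattice paths, and its effect is multiplied by a known rational function at every step.

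For $m=1$ there is a further simplification. With $n$ stages remaining in the state $(w,a;z,b)$, it is optimal to pull $a_1$ if and only if $w/z\ge r_n(a,b)$, where $r_1(a,b)=(a-1)/(b-1)$. For $n\ge2$ define recursively

$$
X_n(a,b)=\binom{a+n-2}{n-2}\frac{(a+b-1)(b-1)^{a-1}}{(a-1)(a+n-2)^{a}}-\sum_{k=1}^{n-2}\binom{a+k-1}{k}\rho_{n-k}(a+k,b)^k\,X_{n-k}(a+k,b),\tag{1.1}
$$

$$
\rho_n(a,b)=\left\{\frac{X_n(b,a)}{X_n(a,b)}\right\}^{1/(a+b-1)}.\tag{1.2}
$$

Theorem 3 states that $r_n=\rho_n$ at every state of the $N$-stage problem with $n\ge2$ if and only if

$$
\varphi(\alpha+N-2,\beta)\le1\quad\text{and}\quad\varphi(\beta+N-2,\alpha)\le1,\tag{1.3}
$$

where

$$
\varphi(a,b)=\Big(\frac{a-1}{b}\Big)^{b}\Big(\frac{b-1}{a}\Big)^{b-1}.
$$

In this range no equation has to be solved, and for integer shapes the whole strategy is given in radicals. This is not true when one arm is known: a two-stage problem of that kind already leads to an unsolvable quintic.

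Section 2 formulates the problem and defines the critical values. Section 3 gives the general solution, and Section 4 gives the solution in radicals. Section 5 recovers the problem with one arm known.

## 2. Formulation by dynamic programming

Let $F_n(w,\alpha;z,\beta)$ be the maximum expected reward from $n$ stages. The batch size $m$ is omitted from the notation. One observation from $e_1$ has mean $w/(\alpha-1)$ and changes $(w,\alpha)$ to $(wY,\alpha+1)$, where $Y$ has the density $\alpha y^{-\alpha-1}$ on $y>1$. The same holds for $e_2$ and $(z,\beta)$. Hence $F_n$ is homogeneous of degree one in $(w,z)$, and it suffices to study

$$f_n^{\alpha,\beta}(x)=m^{-1}F_n(x,\alpha;1,\beta),\qquad x>0.$$

For $a,b>1$ and Borel functions $f$ with $f(x)/(1+x)$ bounded, put

$$
\begin{aligned}
S_af(x)&=\int_1^\infty f(xy)\,ay^{-a-1}dy=ax^a\int_x^\infty f(y)y^{-a-1}dy,\\
T_bf(x)&=\int_1^\infty yf(x/y)\,by^{-b-1}dy=bx^{1-b}\int_0^x f(y)y^{b-2}dy.
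\end{aligned}\tag{2.1}
$$

These operators preserve this class of functions and preserve order. They commute by Fubini's theorem. One batch corresponds to

$$P_\alpha=S_\alpha S_{\alpha+1}\cdots S_{\alpha+m-1}\quad\text{or}\quad Q_\beta=T_\beta T_{\beta+1}\cdots T_{\beta+m-1},$$

and direct calculation gives

$$
P_\alpha1=1,\qquad P_\alpha\frac{x}{\alpha+m-1}=\frac{x}{\alpha-1},\qquad Q_\beta x=x,\qquad Q_\beta\frac1{\beta+m-1}=\frac1{\beta-1}.\tag{2.2}
$$

The principle of optimality gives $f_0^{\alpha,\beta}=0$ and $f_n^{\alpha,\beta}=\max\{f_{n,1}^{\alpha,\beta},f_{n,2}^{\alpha,\beta}\}$, where

$$
f_{n,1}^{\alpha,\beta}=\frac{x}{\alpha-1}+P_\alpha f_{n-1}^{\alpha+m,\beta},\qquad f_{n,2}^{\alpha,\beta}=\frac1{\beta-1}+Q_\beta f_{n-1}^{\alpha,\beta+m}.\tag{2.3}
$$

Let $d_n^{\alpha,\beta}=f_{n,1}^{\alpha,\beta}-f_{n,2}^{\alpha,\beta}$, and write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$. The first lemma is the classical interchange identity, used for Bernoulli arms in [1], [5] and [6].

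**LEMMA 1.** *We have $d_1^{\alpha,\beta}(x)=x/(\alpha-1)-1/(\beta-1)$, and for $n\ge2$,*

$$
d_n^{\alpha,\beta}=P_\alpha\big(d_{n-1}^{\alpha+m,\beta}\big)^+-Q_\beta\big(d_{n-1}^{\alpha,\beta+m}\big)^-.\tag{2.4}
$$

PROOF. The case $n=1$ is immediate. For $n\ge2$, substitute $f_{n-1}=f_{n-1,2}+d_{n-1}^+$ in the first equation of (2.3) and $f_{n-1}=f_{n-1,1}+d_{n-1}^-$ in the second. By (2.2) and commutativity, the terms other than those in (2.4) add up in both cases to

$$\frac x{\alpha-1}+\frac1{\beta-1}+P_\alpha Q_\beta f_{n-2}^{\alpha+m,\beta+m}.\qquad\square$$

**THEOREM 1.** *For $n\ge1$, the function $d_n^{\alpha,\beta}$ is continuous and strictly increasing, and it has a unique zero $r_n(\alpha,\beta)>0$. Pulling $a_1$ is optimal if and only if $w/z\ge r_n(\alpha,\beta)$.*

PROOF. We use induction, adding the assertions that $d_n^{\alpha,\beta}(x)\to-1/(\beta-1)$ as $x\to0$ and $d_n^{\alpha,\beta}(x)/x\to1/(\alpha-1)$ as $x\to\infty$. The case $n=1$ is clear.

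We have $P_\alpha f(x)=Ef(xY)$ and $Q_\beta f(x)=E[Y'f(x/Y')]$, where $Y,Y'\ge1$ are integrable and unbounded. Continuity and the two limits therefore follow from (2.4), (2.2) and dominated convergence. The term $-Q_\beta(d_{n-1}^{\alpha,\beta+m})^-$ is nondecreasing. The function $(d_{n-1}^{\alpha+m,\beta})^+$ is nondecreasing, and it is strictly increasing on a half-line. Since $Y$ is unbounded, its image under $P_\alpha$ is strictly increasing everywhere. $\square$

Exchanging the names of the arms gives

$$
d_n^{\alpha,\beta}(x)=-x\,d_n^{\beta,\alpha}(1/x),\qquad r_n(\alpha,\beta)\,r_n(\beta,\alpha)=1.\tag{2.5}
$$

Now fix $N,\alpha,\beta$. A *cell* is a pair $(i,j)$ of nonnegative integers with $i+j\le N-1$. It represents the situation after $i$ pulls of $a_1$ and $j$ pulls of $a_2$, and it is *terminal* if $i+j=N-1$. Put

$$\alpha_i=\alpha+im,\qquad\beta_j=\beta+jm,\qquad d_{ij}=d_{N-i-j}^{\alpha_i,\beta_j},\qquad r_{ij}=r_{N-i-j}(\alpha_i,\beta_j),$$

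and define $f_{ij}$ in the same way. The $N(N+1)/2$ numbers $r_{ij}$ determine the optimal strategy.

## 3. Calculation of critical values

We first find a class of functions which is preserved by the integrations and the truncations in (2.4). That exponential jumps turn a stopping problem into a piecewise elementary recursion is the idea of [9], and it also appears in Carr's treatment [4] of the American put. Here we have to handle jumps in both directions, and neither action ends the problem.

Let $\mathcal R$ be the set of rational functions

$$R(t)=\sum_\lambda\frac{c_\lambda}{t-\lambda},$$

where the sum is finite, the $c_\lambda$ are real, and the poles $\lambda$ are real and lie outside $(0,1)$. For $R\in\mathcal R$ and $r>0$, define the bounded function

$$
K[R,r](x)=\begin{cases}-\displaystyle\sum_{\lambda\ge1}c_\lambda(x/r)^\lambda,&0<x<r,\\[3mm] \displaystyle\sum_{\lambda\le0}c_\lambda(x/r)^\lambda,&x\ge r.\end{cases}\tag{3.1}
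$$

This is an inverse Mellin transform, but only the definition will be used.

**LEMMA 2.** *Let $R\in\mathcal R$ and $a,b>1$. If $a$ is not a pole of $R$, then*

$$S_aK[R,r]=K\Big[\frac a{a-t}R,\ r\Big].$$

*If $1-b$ is not a pole of $R$, then*

$$T_bK[R,r]=K\Big[\frac b{b-1+t}R,\ r\Big].$$

PROOF. By linearity and scaling we may take $r=1$ and $R=1/(t-\lambda)$. Put $p=a/(a-\lambda)$ in the first case and $q=b/(b-1+\lambda)$ in the second. Then

$$
\frac{aR}{a-t}=\frac p{t-\lambda}-\frac p{t-a},\qquad\frac{bR}{b-1+t}=\frac q{t-\lambda}-\frac q{t-(1-b)}.\tag{3.2}
$$

Write $K=K[R,1]$. Integration in (2.1) gives the following values.

| | $K$ | $S_aK$ | $T_bK$ |
|---|---|---|---|
| $\lambda\ge1,\ x<1$ | $-x^\lambda$ | $-px^\lambda+px^a$ | $-qx^\lambda$ |
| $\lambda\ge1,\ x\ge1$ | $0$ | $0$ | $-qx^{1-b}$ |
| $\lambda\le0,\ x<1$ | $0$ | $px^a$ | $0$ |
| $\lambda\le0,\ x\ge1$ | $x^\lambda$ | $px^\lambda$ | $qx^\lambda-qx^{1-b}$ |

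These agree with (3.1) and (3.2). $\square$

Consider a finite sum

$$g(x)=Ax-B+\sum_hK[R_h,y_h](x)\tag{3.3}$$

and a point $r>0$. On a short interval $[r,r+\delta)$, the function $g$ has a unique expression $\sum_\lambda c_\lambda(x/r)^\lambda$, which can be read off from (3.1). We call $\sum_\lambda c_\lambda/(t-\lambda)$ the *symbol of $g$ at $r$*.

**LEMMA 3.** *If $R$ is the symbol at $r$ of the function (3.3), then*

$$
\begin{aligned}
g\,1_{\{x\ge r\}}&=Ax+\sum_{y_h>r}K[R_h,y_h]+K[R,r],\\
g\,1_{\{x<r\}}&=-B+\sum_{y_h\le r}K[R_h,y_h]-K[R,r].
\end{aligned}
$$

PROOF. Put $g_1=Ax+\sum_{y_h>r}K[R_h,y_h]$ and $g_0=g-g_1$. For small $\delta$, on the whole of $(0,r+\delta)$ the function $g_1$ is a single linear combination of powers with exponents at least $1$. On the whole of $[r,\infty)$, the function $g_0$ is a single linear combination of powers with exponents at most $0$. These two combinations are therefore the two parts of the expression of $g$ on $[r,r+\delta)$. By (3.1), $K[R,r]$ equals $-g_1$ on $(0,r)$ and $g_0$ on $[r,\infty)$. Both identities follow. $\square$

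Write $c\succ(i,j)$ if $c=(k,l)$ is a cell other than $(i,j)$ with $k\ge i$ and $l\ge j$. For such $c$, and also for $c=(i,j)$, put

$$
\Pi_{ij}^c(t)=\prod_{p=im}^{km-1}\frac{\alpha+p}{\alpha+p-t}\ \prod_{q=jm}^{lm-1}\frac{\beta+q}{\beta+q-1+t}.
$$

We attach two backward paths to each cell $c=(k,l)$. The *positive path* starts at $(k-1,l)$, and the *negative path* starts at $(k,l-1)$. Both move by the rule

$$
(i,j)\longrightarrow\begin{cases}(i-1,j),&\text{if }r_c>r_{ij},\\(i,j-1),&\text{if }r_c\le r_{ij},\end{cases}\tag{3.4}
$$

and end when a coordinate is negative. Put

$$\varepsilon_{ij}^c=1\{\text{the positive path of }c\text{ visits }(i,j)\}-1\{\text{the negative path of }c\text{ visits }(i,j)\}.$$

This number vanishes unless $c\succ(i,j)$. It is determined by the critical values of the cells $c'\succ(i,j)$, because the coordinates of a path never increase.

**THEOREM 2.** *Let $N$ and $m$ be positive integers and let $\alpha,\beta>1$.*

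*(i) For every cell $(i,j)$,*

$$
d_{ij}(x)=\frac x{\alpha_i-1}-\frac1{\beta_j-1}+\sum_{c\succ(i,j)}\varepsilon_{ij}^c\,K\big[\Pi_{ij}^cR_c,\ r_c\big](x),\tag{3.5}
$$

*where $R_c$ is the symbol of $d_c$ at $r_c$, and each $\Pi_{ij}^cR_c$ belongs to $\mathcal R$. Thus the pairs $(r_{ij},R_{ij})$ are obtained in decreasing order of $i+j$: the number $r_{ij}$ is the unique zero of the right side of (3.5), and $R_{ij}$ is the symbol of the right side at that zero.*

*(ii) The maximum expected reward is*

$$
F_N(w,\alpha;z,\beta)=mN\Big(\frac w{\alpha-1}+\frac z{\beta-1}\Big)+mz\sum_c\eta^c\,K\big[\Pi_{00}^cR_c,\ r_c\big](w/z),\tag{3.6}
$$

*where the sum is over all cells $c=(k,l)$ and*

$$\eta^c=1\{k=0\}+\sum_{j=0}^{N-1}\varepsilon_{0j}^c\,1\{r_c>r_{0j}\}.$$

*(iii) Each $r_{ij}$ is the unique root, in a known interval, of a linear combination of at most $2mN$ powers of $x$. Apart from finding these roots, the whole solution requires $O(m^2N^4)$ arithmetic operations, comparisons and evaluations of powers. If $\alpha$ and $\beta$ are integers, all the $r_{ij}$ are algebraic.*

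PROOF. (i) With $p$ and $q$ ranging over integers, let

$$E_{ij}=\{0,1\}\cup\{\alpha+p:\ im\le p<(N-1)m\}\cup\{1-\beta-q:\ jm\le q<(N-1)m\}.$$

We prove (3.5) by downward induction on $i+j$. At the same time we prove that $R_{ij}$ and all the products $\Pi_{ij}^cR_c$ have only simple poles, all in $E_{ij}$. For a terminal cell the sum in (3.5) is empty, and the assertions follow from Lemma 1.

At any cell where (3.5) holds, Theorem 1 and Lemma 3 give

$$
d_{ij}^+=\frac x{\alpha_i-1}+K[R_{ij},r_{ij}]+\sum_{c\succ(i,j),\ r_c>r_{ij}}\varepsilon_{ij}^cK[\Pi_{ij}^cR_c,r_c],\tag{3.7}
$$

$$
-d_{ij}^-=-\frac1{\beta_j-1}-K[R_{ij},r_{ij}]+\sum_{c\succ(i,j),\ r_c\le r_{ij}}\varepsilon_{ij}^cK[\Pi_{ij}^cR_c,r_c].\tag{3.8}
$$

Let $(i,j)$ be nonterminal. For $c\succ(i,j)$, the poles of $\Pi_{ij}^c$ are simple and lie in $E_{ij}\setminus E_c$. This proves the assertion about $\Pi_{ij}^cR_c$.

By (2.4), $d_{ij}$ is the sum of $P_{\alpha_i}$ applied to (3.7) at $(i+1,j)$ and $Q_{\beta_j}$ applied to (3.8) at $(i,j+1)$. By (2.2), the linear terms become those of (3.5). The numbers $\alpha_i,\dots,\alpha_i+m-1$ are distinct and lie outside $E_{i+1,j}$, so Lemma 2 can be applied $m$ times. It shows that $P_{\alpha_i}$ multiplies each rational function by $\Pi_{ij}^{(i+1,j)}$. Likewise $Q_{\beta_j}$ multiplies each by $\Pi_{ij}^{(i,j+1)}$. By either route, a term belonging to the cell $c$ becomes a multiple of $K[\Pi_{ij}^cR_c,r_c]$.

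The total coefficient of this function is $1$ for $c=(i+1,j)$ and $-1$ for $c=(i,j+1)$. For every other $c\succ(i,j)$ it is

$$\varepsilon_{i+1,j}^c\,1\{r_c>r_{i+1,j}\}+\varepsilon_{i,j+1}^c\,1\{r_c\le r_{i,j+1}\}.$$

A path visits $(i,j)$ exactly when it starts there or enters from one of these two neighbours according to (3.4). So the coefficient is $\varepsilon_{ij}^c$ in all cases, and (3.5) holds. All its exponents lie in $E_{ij}$, and hence so do the poles of $R_{ij}$.

(ii) By (2.3), $f_{0j}=1/(\beta_j-1)+Q_{\beta_j}f_{0,j+1}+d_{0j}^+$, with $f_{0N}=0$. Iterating and using (2.2), we obtain

$$f_{00}=\frac N{\beta-1}+\sum_{j=0}^{N-1}Q_{\beta_0}\cdots Q_{\beta_{j-1}}d_{0j}^+.$$

Substitute (3.7), and apply (2.2) and Lemma 2. Since $F_N=mzf_{00}(w/z)$, this gives (3.6).

(iii) There are $N(N+1)$ paths, each visiting fewer than $N$ cells, so there are $O(N^3)$ visits in all. Along each path keep $\Pi_{ij}^cR_c$ in partial fractions. It has at most $|E_{00}|\le2mN$ terms, so by (3.2) one step of the path costs $O(m^2N)$ operations.

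At a given cell, sort the points $r_c$ of the visiting paths. Between successive points, (3.5) is a single combination of at most $2mN$ powers. Updating this combination for one visiting path and evaluating it at that path's point costs $O(mN)$ operations. A sweep through the points therefore finds the interval containing the zero and the equation valid there. Summing over the visits gives the stated bound.

If $\alpha$ and $\beta$ are integers, then so are all the exponents. By induction, each equation is a nonzero Laurent polynomial with algebraic coefficients, and its root is algebraic. $\square$

## 4. Solution in radicals

In this section $m=1$. For a nonterminal cell put

$$
A_{ij}=\alpha_i\int_0^\infty d_{i+1,j}^+(y)\,y^{-\alpha_i-1}dy,\qquad B_{ij}=\beta_j\int_0^\infty d_{i,j+1}^-(y)\,y^{\beta_j-2}dy.
$$

These numbers are positive and finite. By (2.1),

$$
S_{\alpha_i}d_{i+1,j}^+=A_{ij}x^{\alpha_i}\quad(x\le r_{i+1,j}),\qquad T_{\beta_j}d_{i,j+1}^-=B_{ij}x^{1-\beta_j}\quad(x\ge r_{i,j+1}).\tag{4.1}
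$$

The equation for $r_{ij}$ therefore has only two terms whenever

$$r_{i,j+1}\le r_{ij}\le r_{i+1,j}.\tag{4.2}$$

This condition says that, starting from indifference, it is optimal to change arms after an observation equal to zero. It can fail, because a pull also shortens the horizon. The next three lemmas show that it holds everywhere as soon as it holds at the two cells $(N-2,0)$ and $(0,N-2)$.

**LEMMA 4.** *Let $a,b>1$. If $\varphi(a,b)\le1$, then*

$$r_2(a,b)\le r_1(a+1,b)\qquad\text{and}\qquad(d_2^{a,b})^+\ge(d_1^{a+1,b})^+.$$

*If $\varphi(a,b)>1$, then $r_2(a,b)>r_1(a+1,b)$ and $r_2(a,b)>\rho_2(a,b)$.*

PROOF. With two stages remaining, the constants in (4.1) are

$$
A=\frac{(b-1)^{a-1}}{(a-1)a^a},\qquad B=\frac{(a-1)^{b-1}}{(b-1)b^b},\tag{4.3}
$$

and (1.1) and (1.2) give $\rho_2(a,b)^{a+b-1}=B/A$. Put $x_0=r_1(a+1,b)=a/(b-1)$, which exceeds $r_1(a,b+1)$. For $x\ge x_0$ we have $S_a(d_1^{a+1,b})^+=d_1^{a,b}$, and so

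$$
d_2^{a,b}(x)-d_1^{a+1,b}(x)=\frac x{a(a-1)}-Bx^{1-b}=\frac x{a(a-1)}\Big\{1-\varphi(a,b)\Big(\frac{x_0}x\Big)^b\Big\}.
$$

If $\varphi(a,b)\le1$, this is nonnegative for all $x\ge x_0$, and the first two assertions follow.

If $\varphi(a,b)>1$, then $d_2^{a,b}(x_0)<0$, so $r=r_2(a,b)$ exceeds $x_0$. By (2.1),

$$Br^{1-b}=S_a(d_1^{a+1,b})^+(r)<Ar^a,$$

which means that $r>\rho_2(a,b)$. $\square$

For the negative parts we prove an inequality after one integration.

**LEMMA 5.** *If $a>1$, $b>2$ and $\varphi(a,b)\le1$, then*

$$T_{b-1}(d_2^{a,b})^-\le T_{b-1}(d_1^{a+1,b})^-.$$

PROOF. Use the variable $\xi=(b-1)x/(a-1)$, in which $r_1(a+1,b)$ corresponds to $\xi_0=a/(a-1)$. Put

$$g(\xi)=(b-1)\{d_2^{a,b}(x)-d_1^{a+1,b}(x)\}.$$

The difference $(d_1^{a+1,b})^--(d_2^{a,b})^-$ is nonnegative for $x\ge r_2(a,b)$. By Lemma 4, it equals $g/(b-1)$ for $x\le r_2(a,b)$, and there $\xi\le\xi_0$. In view of (2.1), it suffices to prove that

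$$\int_0^yg(\xi)\,\xi^{b-3}d\xi\ge0\qquad(0<y\le\xi_0).\tag{4.4}$$

Let $U=(b-1)Y/b$, where $Y$ has the density $by^{-b-1}$ on $y>1$, so that $EU=1$. Jensen's inequality and (2.1) give

$$(b-1)S_a(d_1^{a+1,b})^+\ge(\xi-1)^+,\qquad(b-1)T_b(d_1^{a,b+1})^-=E(U-\xi)^+.$$

Hence $g(\xi)\ge\xi/a-L(\xi)$, where $L(\xi)=E(U-\xi)^+-(1-\xi)^+$.

Put $\kappa=(b-1)^{b-1}/b^b$. For $\xi\ge1$, integration gives $L(\xi)=\kappa\xi^{1-b}$. On $[0,1]$, the function $L(\xi)=E(\xi-U)^+$ is convex and vanishes up to $1-1/b$. So on this interval $L(\xi)\le\kappa\{1-b(1-\xi)\}^+\le\kappa\xi^b$. Therefore

$$a\,g(\xi)\ge\xi-a\kappa\min(\xi^b,\xi^{1-b}).$$

If $a\kappa\le1$, the right side is nonnegative and (4.4) holds.

Suppose that $a\kappa>1$. Then

$$a>b\Big(1+\frac1{b-1}\Big)^{b-1}\ge2b>4.$$

Put $\theta=\xi_0^b$. Since $\{a/(a-1)\}^a$ decreases in $a$, we have $\theta\le\xi_0^{a/2}\le(4/3)^2<2$. Also $a\kappa=\theta\varphi(a,b)\le\theta$. Thus $a$ times the integral in (4.4) is at least

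$$J(y)=\int_0^y\{\xi-\theta\min(\xi^b,\xi^{1-b})\}\,\xi^{b-3}d\xi.$$

For $y\le1$,

$$J(y)=\frac{y^{b-1}}{b-1}\Big(1-\frac{\theta y^{b-1}}2\Big)\ge0.$$

On $[1,\xi_0]$ the integrand is nonpositive, and

$$J(\xi_0)=\frac{\xi_0^{b-1}}{b-1}-\frac\theta{2(b-1)}-\theta\Big(1-\frac1{\xi_0}\Big)=\frac\theta{b-1}\Big(\frac12-\frac ba\Big)\ge0.$$

This proves (4.4). $\square$

**LEMMA 6.** *If $N\ge2$ and (1.3) holds, then (4.2) holds at every nonterminal cell.*

PROOF. We have

$$\frac{\partial\log\varphi}{\partial a}=\frac b{a-1}-\frac{b-1}a>0,\qquad\frac{\partial\log\varphi}{\partial b}=\log\frac{(a-1)(b-1)}{ab}<0.$$

So the first inequality in (1.3) gives $\varphi(\alpha_i,\beta_j)\le1$ at every nonterminal cell.

Let $n=N-i-j$. For $n=2$, Lemma 4 gives $r_{ij}\le r_{i+1,j}$. For $n\ge3$ we prove the stronger inequality $d_{ij}\ge d_{i+1,j}$ by induction. Since $S_af\ge S_{a+1}f$ for nondecreasing $f$, (2.4) shows that it is enough to have

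$$d_{i+1,j}^+\ge d_{i+2,j}^+\qquad\text{and}\qquad T_{\beta_j}d_{i,j+1}^-\le T_{\beta_j}d_{i+1,j+1}^-.$$

For $n=3$, these are Lemma 4 with $(a,b)=(\alpha_i+1,\beta_j)$ and Lemma 5 with $(a,b)=(\alpha_i,\beta_j+1)$. For $n\ge4$, they follow from the inductive hypothesis at $(i+1,j)$ and $(i,j+1)$.

This proves the right inequality of (4.2). The left one follows from (2.5) and the second inequality in (1.3). $\square$

**THEOREM 3.** *Let $m=1$, $N\ge2$ and $\alpha,\beta>1$. The following are equivalent.*

*(i) Condition (1.3) holds.*

*(ii) For every nonterminal cell $(i,j)$, with $(n,a,b)=(N-i-j,\alpha+i,\beta+j)$, the recursion (1.1)–(1.2) gives positive numbers $X_n(a,b)$ and $X_n(b,a)$, and $r_n(a,b)=\rho_n(a,b)$.*

*In this case the optimal strategy is obtained in $O(N^3)$ arithmetic operations and evaluations of powers. If moreover $\alpha$ and $\beta$ are integers, all its critical values are expressed in radicals over the rationals.*

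PROOF. If (1.3) fails, then by Lemma 4 and (2.5), statement (ii) fails at $(N-2,0)$ or at $(0,N-2)$.

Assume (1.3), and put $s_{ij}=\alpha_i+\beta_j-1$. Lemma 6 and (4.1) give

$$A_{ij}\,r_{ij}^{s_{ij}}=B_{ij}.\tag{4.5}$$

They also give

$$d_{ij}^+=S_{\alpha_i}d_{i+1,j}^+-M_{ij},\tag{4.6}$$

where $M_{ij}(x)$ is $A_{ij}x^{\alpha_i}$ for $x<r_{ij}$ and $B_{ij}x^{1-\beta_j}$ for $x\ge r_{ij}$. By (4.5) and (3.1),

$$
M_{ij}=K\Big[\frac{s_{ij}A_{ij}r_{ij}^{\alpha_i}}{(\alpha_i-t)(t+\beta_j-1)},\ r_{ij}\Big].\tag{4.7}
$$

Fix a nonterminal cell $(i,j)$, with $(n,a,b)$ as in (ii). At the terminal cell $(i+n-1,j)$ we have

$$
d_{i+n-1,j}^+=\frac x{a+n-2}+K\Big[\frac1{(b-1)t(t-1)},\ \frac{a+n-2}{b-1}\Big].\tag{4.8}
$$

Iteration of (4.6) gives

$$
S_ad_{i+1,j}^+=S_a\cdots S_{a+n-2}\,d_{i+n-1,j}^+-\sum_{k=1}^{n-2}S_a\cdots S_{a+k-1}M_{i+k,j}.\tag{4.9}
$$

We compare the coefficients of $x^a$ for small $x$. On the left the coefficient is $A_{ij}$. Write $(a)_k=a(a+1)\cdots(a+k-1)$. If $R\in\mathcal R$ has no pole at $a,\dots,a+k-1$, then Lemma 2 and (3.1) show that the coefficient of $x^a$ in $S_a\cdots S_{a+k-1}K[R,r]$ on $(0,r)$ is

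$$-r^{-a}\operatorname*{Res}_{t=a}\Big\{R(t)\prod_{p=0}^{k-1}\frac{a+p}{a+p-t}\Big\}=\frac{(a)_k}{(k-1)!}\,r^{-a}R(a).$$

The linear term of (4.8) contributes nothing, since $a>1$. Using (4.7) and (4.8) in (4.9), we obtain

$$
A_{ij}=\frac{(a)_{n-1}}{(n-2)!}\,\frac{(b-1)^{a-1}}{a(a-1)(a+n-2)^a}-\sum_{k=1}^{n-2}\frac{(a)_k}{k!}\,\frac{r_{i+k,j}^k\,s_{i+k,j}A_{i+k,j}}{s_{ij}}.
$$

After multiplication by $s_{ij}$, this is (1.1) with $sA$ in place of $X$ and $r$ in place of $\rho$.

By (2.5) and the substitution $y\mapsto1/y$, the number $B_{ij}$ is the constant $A_{ji}$ of the problem with the arms exchanged. That problem also satisfies (1.3). Induction on $n$, together with (4.5), now gives

$$X_n(a,b)=s_{ij}A_{ij},\qquad X_n(b,a)=s_{ij}B_{ij},\qquad\rho_n(a,b)=r_{ij}.$$

This proves (ii). The last assertions follow from the form of the recursion, which has $O(N^2)$ entries of $O(N)$ terms each. $\square$

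Condition (1.3) means $N\le13$ for $\alpha=\beta=5$ and $N\le26$ for $\alpha=\beta=10$. If $a,b\to\infty$ with $a/b\to\nu$, then $\varphi(a,b)\to\nu\exp(-1-1/\nu)$, which equals $1$ at $\nu=3.591\ldots$. For large $\alpha=\beta$, the range is therefore $N\le(2.591\ldots+o(1))\alpha$. Table 1 lists some values given by (1.1) and (1.2).

**Table 1.** Values of $r_n(\alpha,\beta)$ for $m=1$. The dash marks a case outside (1.3).

| $(\alpha,\beta)$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| (2, 3) | 0.5000 | 0.4387 | 0.4118 | 0.3942 |
| (2, 4) | 0.3333 | 0.2805 | 0.2556 | – |
| (3, 4) | 0.6667 | 0.6300 | 0.6122 | 0.6001 |

Beyond the range (1.3), there may be no formula in radicals at all.

**THEOREM 4.** *Let $m=1$ and let $b\ge2$ be an integer. Then $r_2(5,b)$ can be expressed in radicals over the rationals if and only if $b\le16$.*

PROOF. We have $\varphi(16,5)=243/256$ and $\varphi(5,2)=4/5$. By the monotonicity of $\varphi$, Theorem 3 covers $2\le b\le16$.

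For $b\ge17$ we have $\varphi(b,5)\ge\varphi(17,5)>1$. Lemma 4 and (2.5) then give $r_2(5,b)<r_1(5,b+1)$. For $x\le r_1(5,b+1)$,

$$d_2^{5,b}(x)=Ax^5+\frac x4-\frac1{b-1},$$

with $A$ given by (4.3). Hence $y=(b-1)r_2(5,b)/5$ satisfies

$$y^5+5y-4=0.$$

Modulo 3 this polynomial is $y^5-y-1$. Every element of the field with nine elements satisfies $y^5=\pm y$, so the only possible root in that field is $y=1$, and it is not a root. The polynomial is therefore irreducible modulo 3.

Modulo 7 it has no root and equals $(y^2-2y-2)(y^3+2y^2+6y+2)$. By Dedekind's theorem, its Galois group contains a 5-cycle and an element of cycle type $(2,3)$, whose cube is a transposition. The group is thus the symmetric group on five letters, which is not solvable. $\square$

## 5. Application to the problem with one arm known

We return to general $m$. Suppose for the moment that the observations from the second arm have the known mean $1$. Write the maximum expected reward as $m\{n+G_n^a(w)\}$ when the unknown arm is in the state $(w,a)$. Equations (2.4) and (2.5) of Hamada [9] state that

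$$G_0^a=0,\qquad G_n^a=(H_n^a)^+,\qquad H_n^a(w)=\frac w{a-1}-1+P_aG_{n-1}^{a+m}(w).$$

By Lemma 1 and Theorem 2 of that paper, $H_n^a$ is continuous and strictly increasing and has a unique zero. We denote this zero by $r_n^*(a)$. It is the number $r_{n,m}(a)$ tabulated there.

**THEOREM 5.** *Fix $N$, $m$ and $\alpha>1$. For all sufficiently large $\beta$ and every cell $(i,j)$, with $n=N-i-j$,*

$$r_{ij}=\frac{r_n^*(\alpha_i)}{\beta_j-1},\qquad f_{ij}(x)=\frac{n+G_n^{\alpha_i}((\beta_j-1)x)}{\beta_j-1}.$$

PROOF. We have $G_1^a\ge G_0^a$, with strict inequality for large $w$. If $G_n^{a+m}\ge G_{n-1}^{a+m}$ with strict inequality for large $w$, then $H_{n+1}^a>H_n^a$ everywhere. Hence $G_{n+1}^a\ge G_n^a$, again strictly for large $w$. By induction, $r_n^*(a)$ is strictly decreasing in $n$.

Put $y_{ij}=r_{N-i-j}^*(\alpha_i)/(\beta_j-1)$. There are finitely many cells, and $(\beta_{j+1}-1)/(\beta_j-1)\to1$ as $\beta\to\infty$. So for large $\beta$ we have $y_{ij}\le y_{i,j+1}$ at every nonterminal cell.

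The assertions are clear at terminal cells. Assume them at $(i+1,j)$ and $(i,j+1)$. By (2.3), for all $x$,

$$f_{n,1}^{\alpha_i,\beta_j}(x)=\frac{n+H_n^{\alpha_i}((\beta_j-1)x)}{\beta_j-1}.$$

On $(0,y_{i,j+1}]$ the function $f_{i,j+1}$ equals $(n-1)/(\beta_{j+1}-1)$. So $f_{n,2}^{\alpha_i,\beta_j}=n/(\beta_j-1)$ on this interval, which contains $y_{ij}$. It follows that $d_{ij}(y_{ij})=0$. Theorem 1 now gives $r_{ij}=y_{ij}$ and the formula for $f_{ij}$. $\square$

Thus the critical values and the value function of [9] are special cases of Theorem 2. By Theorems 4 and 5, the entry $r_{2,1}(5)=3.7596$ in Table 1 of [9] is the rounded value of a number which cannot be expressed in radicals.

**REMARKS:** (i) The critical values are not in general quotients of indices attached to the separate arms. For $m=1$, Theorem 3 gives

$$r_2(3,4)\,r_2(4,5)=2^{-2/3}(3/5)^{5/8}=0.4577\ldots,\qquad r_2(3,5)=(27/6250)^{1/7}=0.4594\ldots.$$

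(ii) Theorems 1 and 2 extend to stage weights $\gamma_1\ge\cdots\ge\gamma_N>0$. At stage $h=i+j+1$, equation (2.4) acquires the nondecreasing term

$$(\gamma_h-\gamma_{h+1})\Big(\frac x{\alpha_i-1}-\frac1{\beta_j-1}\Big).$$

The limits in the proof of Theorem 1 and the linear part of (3.5) are then multiplied by $\gamma_h$, and the factor $N$ in (3.6) becomes $\gamma_1+\cdots+\gamma_N$. The proofs are otherwise the same.

(iii) The operation counts refer to exact arithmetic, and we make no claim about rounding errors. The method depends on the reduction to the single variable $w/z$, so it does not cover three or more unknown arms.
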